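# APPLYING THE SOLUTION OF A QUASISEPARABLE RICCATI EQUATION OF OPTIMAL CONTROL AT NEARLY LINEAR ARITHMETIC COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $A^TX+XA-XGX+Q=0$, where the $n\times n$ coefficients are quasiseparable of order $k$ and $G,Q$ are positive semidefinite of arbitrary rank. A randomized algorithm is given that multiplies a vector by the stabilizing solution, with error $\varepsilon$, in $n\,(k\log(n\kappa/\varepsilon))^{O(1)}$ exact arithmetic operations, preprocessing included. Here $\kappa$ bounds the norms of the data, of the solution and of the closed-loop Gramian. All the entries of the solution are thus obtained at nearly quadratic cost. No further condition on the spectrum is needed, and the off-diagonal blocks of the solution may have full numerical rank. The main tool is a theorem on the random compression of displacement generators.

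Two reductions show the limits of the result. The same cost for indefinite $G$ would give a nearly linear algorithm for all polynomially conditioned sparse linear systems. For semidefinite $G$ and $Q$, computing the trace of the solution to arbitrary inverse polynomial accuracy with an exponent below two would refute the directed cycle hypothesis in the same model of computation. No claim is made about floating point stability.

**Key words.** algebraic Riccati equation, quasiseparable matrix, displacement rank, Newton's iteration, spectral factorization, randomized algorithm

**AMS subject classifications.** 15A24, 65F45, 68Q25, 93B40

## 1. Introduction.

We study the algebraic Riccati equation of linear-quadratic control,

$$A^TX+XA-XGX+Q=0, \tag{1.1}$$

where $A,G,Q\in\mathbb R^{n\times n}$, $n\geqslant2$, and $G,Q$ are symmetric positive semidefinite. The coefficients are *quasiseparable of order $k$*: every submatrix lying strictly below or strictly above the diagonal has rank at most $k$. Banded matrices, diagonal plus low-rank matrices and their inverses are of this kind.

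We assume that there is a *stabilizing* solution, that is, a symmetric $X$ for which $A_c=A-GX$ has its eigenvalues in the open left half-plane. Let $P$ solve $A_c^TP+PA_c+I=0$, and let

$$\kappa\geqslant\max\{2,\|A\|,\|G\|,\|Q\|,\|X\|,\|P\|\}. \tag{1.2}$$

These are the quantities that govern the sensitivity of $X$ [12].

The equation depends on $O(nk^2)$ parameters, whereas the standard algorithms use $O(n^3)$ arithmetic operations (ops). For a nonsymmetric equation from transport theory, D. A. Bini, B. Iannazzo and F. Poloni [5] used rank structure to bring the cost of a Newton step down to $O(n^2)$ ops, and asked whether less is possible; see also [6]. Their approach depends on the low rank of the quadratic and constant terms, which makes the solution a Cauchy-like matrix with few generators. Low rank of these terms is also the basis of large-scale solvers for (1.1) such as [10]. It is not available when every site of a distributed system is actuated and penalized, as in the case $G=Q=I$.

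For coefficients of full rank, the usual approach is to approximate $X$ by a rank structured matrix. This is done by L. Grasedyck, W. Hackbusch and B. N. Khoromskij [9], by J. K. Rice and M. Verhaegen [18], and by D. Kressner, P. Kürschner and S. Massei [13]. The closest work to ours is that of S. Massei and L. Saluzzi [17]. They bound the numerical quasiseparable order of $X$ under conditions of spectral type, extending results on linear equations [16], and derive fast solvers. Some such condition is necessary for this approach: Proposition 8.1 gives an equation with $k=2$ and $G=I$ whose solution has numerical order $n/2$.

In this paper we show that (1.1) can nevertheless always be solved at nearly linear cost, in the following sense. In $n\,(k\log(n\kappa/\varepsilon))^{O(1)}$ ops, a randomized algorithm builds a program that multiplies any vector, at the same cost, by a matrix within $\varepsilon$ of $X$ (Theorem 7.2). We know of no earlier algorithm for this class that computes $X$ at nearly quadratic cost with a polylogarithmic dependence on $\kappa$. As in [5], we count arithmetic operations. Our analysis assumes that they are exact, and the exponents of the logarithms are large.

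The idea is to look for displacement structure in time. We write the control problem as a least squares problem in space and time, and eliminate the spatial indices recursively. The inverses of the Schur complements are Toeplitz-like, but their displacement rank can double at each level. We prove that polylogarithmically many random combinations of the generators reproduce such a matrix with a small relative error, whatever the original number of generators. This gives a preconditioner, and iterative refinement gives the required accuracy. Alternating elimination with random sparsification is an idea taken from Laplacian solvers [14]. The compression theorem that makes it work here appears to be new.

The sign condition is essential unless sparse linear systems are easy. If $G$ may be indefinite, every sparse linear system reduces to (1.1) with $k=4$ (Theorem 8.2), in the spirit of the reductions of R. Kyng and P. Zhang [15]. The form of the output also matters: even with $G,Q\succeq0$, the trace of $X$ can count cycles of any fixed length in a layered graph (Theorem 8.3).

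Section 2 collects the tools, and Section 3 derives the least squares problem. The compression theorem is proved in Section 4. Section 5 analyzes a Newton iteration for spectral factorization, and Section 6 combines the two into the elimination algorithm. Section 7 completes the proof of the main theorem. Section 8 contains the negative results, and Section 9 discusses extensions and open questions.

## 2. Preliminaries.

An *op* is an exact arithmetic operation, square root or comparison on real numbers, or the drawing of a random sign. A *program* is a straight-line program with precomputed real constants. Matrix norms are spectral unless marked otherwise, and $c$ denotes absolute constants.

A quasiseparable matrix $S$ of order $k$ is given by *generators*, which describe the product $Sx$ through auxiliary vectors $\zeta_i,\zeta_i'\in\mathbb R^k$:

$$\begin{aligned}(Sx)_i&=s_{ii}x_i+p_i\zeta_i+p_i'\zeta_i',\\ \zeta_1&=0,\quad \zeta_{i+1}=a_i\zeta_i+q_ix_i,\\ \zeta_n'&=0,\quad \zeta_{i-1}'=a_i'\zeta_i'+q_i'x_i.\end{aligned} \tag{2.1}$$

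Sweeps of QR factorizations bring the generators to input normal form in $O(nk^3)$ ops [7]. Then $a_i,a_i',q_i,q_i'$ have norm at most $1$, and $p_i,p_i'$ have norm at most $\|S\|$.

If $S\succeq0$, its Cholesky factor is quasiseparable of order $k$. It has diagonal entries $l_i$ and generators $p_i,a_i,\tilde q_i$, where $N_1=0$ and

$$l_i^2=s_{ii}-p_iN_ip_i^T,\qquad \tilde q_i=(q_i-a_iN_ip_i^T)/l_i,\qquad N_{i+1}=a_iN_ia_i^T+\tilde q_i\tilde q_i^T,$$

with $\tilde q_i=0$ if $l_i=0$. We may therefore assume that $G=BB^T$ and $Q=C^TC$, where $A,B,C$ have generators of order $k$ in normal form.

We identify a square summable sequence of real vectors with the series $\xi(z)=\sum_t\xi_tz^t$, and put $\|\xi\|^2=\sum_t\|\xi_t\|^2$. The sequences supported on $t\geqslant0$ form the space $H^2$, and $[\,\cdot\,]_+$ discards the negative powers of a series. For a real rational matrix $u$ we write $u^*(z)=u(1/z)^T$ and $\|u\|_\infty=\max_{|z|=1}\|u(z)\|$. We call $u$ *stable* if it has no poles in $|z|\leqslant1$.

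We say that $u$ is *carried by the pair* $(M,N)$ if

$$u(z)=D+zH(I-zM)^{-1}N$$

for some constant matrices $D,H$. For $d\geqslant1$ and $0<\rho\leqslant1$, let $\mathcal R(d,\rho)$ be the class of matrices carried by a pair in which $M$ has order at most $d$ and spectral radius at most $1/(1+\rho)$. Such a pair also carries all constants and the backward shift $(u-u(0))/z$. Consequently it carries $[v^*u]_+$ for every stable $v$.

The following lemma is a Bernstein inequality of standard type.

**Lemma 2.1.** *Let $u\in\mathcal R(d,\rho)$ and $\tau=\rho/(8d)$.*

1. *If $h=u+v^*$ with $v$ stable, then $\|h_j\|\leqslant e(1+\tau)^{-j}\|h\|_\infty$ for $j\geqslant0$, and $\|[h]_+\|_\infty\leqslant c\log(1/\tau)\|h\|_\infty$.*
2. *Let $V$ be square and carried by the same pair as $u$. If $V^{-1}$ is stable and $\|V\|_\infty\|V^{-1}\|_\infty\leqslant\chi$, then $uV^{-1}\in\mathcal R(d,\rho/(48d\chi))$.*

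*Proof.* Let $\alpha_1,\dots,\alpha_d$ be the eigenvalues of $M$, padded with zeros, and let $\varphi(z)=\prod_j(z-\bar\alpha_j)/(1-\alpha_jz)$. The function $h/\varphi$ is holomorphic in $|z|\geqslant1$, infinity included. For $1\leqslant|z|\leqslant1+\tau$, each factor of $\varphi$ has modulus at most

$$\frac{|z|-|\alpha_j|}{1-|\alpha_j||z|}\leqslant1+\frac{8\tau}\rho=1+\frac1d.$$

The maximum principle gives $\|h(z)\|\leqslant e\|h\|_\infty$ in this annulus, and Cauchy's estimate bounds $h_j$. The part of $[h]_+$ of degree at most $J=\lceil\tau^{-2}\rceil$ has norm $O(\log J)\|h\|_\infty$, by the $L^1$ bound for the Dirichlet kernel. The remainder has norm at most $e\|h\|_\infty$. This proves part 1.

The bound in the annulus, applied to $V$, gives $\|V'(z)\|\leqslant2e\|V\|_\infty/\tau$ for $|z|\leqslant1+\tau/2$. Hence $V(z)$ is nonsingular for $|z|<1+\tau/(6\chi)$. If $V=D+zH(I-zM)^{-1}N$, then $uV^{-1}$ is carried by $(M-ND^{-1}H,\,ND^{-1})$. The required bound on the spectral radius follows from

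$$\det\big(I-z(M-ND^{-1}H)\big)=\det(I-zM)\det V(z)/\det D.\qquad\square$$

A rational matrix is stored as a polynomial matrix over a scalar denominator. For a member of $\mathcal R(d,\rho)$ in lowest terms, both have degree at most $d$. If $u,g$ are stable, write $u^*=N_1/p_1$ and $g=N_2/p_2$, where $\deg N_1\leqslant\deg p_1$ and the zeros of $p_1$ and $p_2$ lie inside and outside the unit circle, respectively. Partial fractions give

$$[u^*g]_+=\frac{(N_1N_2-N_3p_2)/p_1}{p_2},\qquad N_3=N_1N_2\,p_2^{-1}\bmod p_1. \tag{2.2}$$

The numerator is a polynomial of degree at most $\max\{\deg N_2,\deg p_2\}$.

For matrices of size at most $s$ and degree at most $d$, each of the following costs $d(s\log2d)^{O(1)}$ ops: a sum, a product, formula (2.2), a reduction to lowest terms, and the inversion of a matrix that is nonsingular on the unit circle. One uses the FFT and the fast Euclidean algorithm [8]. When the denominators are fixed, (2.2) is a program of this length in the coefficients of the numerators. So is $\|g\|^2=[g^*g]_+(0)$.

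We also need the following two known results.

**Lemma 2.2** (Baur and Strassen [3]). *If a polynomial is evaluated by a program of length $\ell$, then a program of length $O(\ell)$ for its gradient can be constructed in $O(\ell)$ steps.*

**Lemma 2.3** (Tropp [19]).

1. *Let $B_i$ be $m_1\times m_2$ matrices with $\|\sum B_iB_i^T\|\leqslant\sigma$ and $\|\sum B_i^TB_i\|\leqslant\sigma$. For independent random signs $\epsilon_i$, the probability that $\|\sum\epsilon_iB_i\|\geqslant t$ is at most $(m_1+m_2)e^{-t^2/(2\sigma)}$.*
2. *Let $Y$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $t^2$. Let $\mu_-,\mu_+$ be the extreme eigenvalues of $\mathbb EY$, and let $0<\delta<1$. The spectrum of $Y$ lies in $[(1-\delta)\mu_-,(1+\delta)\mu_+]$, except with probability at most $2m\,e^{-\delta^2\mu_-/(3t^2)}$.*

## 3. Reduction to a banded least squares problem.

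By a *banded pencil* we mean a real block bidiagonal matrix $R(z)=R_0+zR_1$ with $n-1$ block rows, $n$ block columns and $b\times b$ blocks. Its $i$th block row $R^{(i)}$ involves only the block columns $i$ and $i+1$. We assume that $\|R\|_\infty\leqslant\beta$, where $\beta\geqslant2$. The *value matrix* $\mathcal X$ of $R$ is the symmetric matrix defined by

$$y^T\mathcal Xy=\min_{\xi\in H^2}\big(\|\xi\|^2+\|R\xi+R_1y\|^2\big). \tag{3.1}$$

The second term equals $\sum_{t\geqslant0}\|R_0\xi_t+R_1\xi_{t-1}\|^2$, with $\xi_{-1}=y$.

**Lemma 3.1.** *Given (1.1), $\kappa$ and $0<\varepsilon<1$, one can construct in $O(nk^3)$ ops a number $0<\eta<1$ and a banded pencil with $b=O(k)$ and $\beta=(n\kappa/\varepsilon)^{O(1)}$, such that a specified principal submatrix of $\eta^2\mathcal X$ is within $\varepsilon/2$ of $X$.*

*Proof.* We use the midpoint rule, which is the Cayley transform in another form. Let $x_{-1}=x$ be a unit vector, let $(x_t),(u_t)\in H^2$, and put

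$$m_t=(x_t+x_{t-1})/2,\qquad e_t=x_t-x_{t-1}-Am_t-Bu_t.$$

By (1.1),

$$x_t^TXx_t-x_{t-1}^TXx_{t-1}=\|u_t+B^TXm_t\|^2-\|u_t\|^2-\|Cm_t\|^2+2m_t^TXe_t.$$

Summing over $t$ gives

$$\|u\|^2+\|Cm\|^2=x^TXx+\|u+B^TXm\|^2+2\langle Xm,e\rangle. \tag{3.2}$$

Let $\xi_t$ consist of $x_t$, $u_t$ and arbitrary values of the auxiliary vectors in (2.1) for the products $Am_t$, $Bu_t$, $Cm_t$. With these values, the first line of (2.1) produces vectors $\tilde a_t,\tilde b_t,\tilde c_t$ in place of the three products. Let $r_t$ collect the residuals of the other lines of (2.1), together with $x_t-x_{t-1}-\tilde a_t-\tilde b_t$. Define

$$J=\|u\|^2+\|\tilde c\|^2+\eta^{-4}\|r\|^2+\eta^2\|\xi\|^2.$$

Group the unknowns by their spatial index. Each entry of $u_t,\tilde c_t,r_t$ involves at most two adjacent indices, and only the times $t$ and $t-1$. After padding with zeros, $J/\eta^2$ is therefore the function minimized in (3.1) for a banded pencil with $b=O(k)$ and $\beta=(n\kappa/\eta)^{O(1)}$. Here $y$ is $x$ padded with zeros.

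To bound $\min J$ from above, take $r=0$ and $u_t=-B^TXm_t$. Then $x_t-x_{t-1}=A_cm_t$, so $x_t$ decays exponentially. Telescoping $x_t^TPx_t$ gives $\|m\|^2=x^TPx\leqslant\kappa$. Since $x_t=m_t+A_cm_t/2$, we have $\|\xi\|\leqslant(n\kappa)^c$. Now (3.2) yields

$$\min J\leqslant x^TXx+\eta^2(n\kappa)^{2c}.$$

Suppose that $\eta\leqslant(n\kappa)^{-c}$, so that $\min J\leqslant2\kappa$. At the minimizer, $\|r\|\leqslant\eta^2\sqrt{2\kappa}$ and $\|m\|\leqslant1+\sqrt{2\kappa}/\eta$. As the generators are in normal form, both $\|e\|$ and $\|\tilde c-Cm\|$ are at most $5n\kappa\|r\|$. Thus (3.2) gives

$$x^TXx\leqslant\min J+\eta(n\kappa)^{O(1)}.$$

It remains to choose $\eta=\varepsilon(n\kappa)^{-c'}$ with a large enough absolute constant $c'$. □

Let $\Phi=I+R^*R$ and write $\Phi(z)^{-1}=\sum_j\Gamma_jz^j$. Denote by $\mathcal X^\sharp$ the value matrix of the reversed pencil $R_1+zR_0$, which has the same norm as $R$.

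**Lemma 3.2.** *It holds that*

$$\Gamma_0^{-1}=I+\mathcal X+\mathcal X^\sharp,\qquad \mathcal X=R_1^T\big(R_0\Gamma_1\Gamma_0^{-1}+R_1\big). \tag{3.3}$$

*Proof.* Minimize $\|\xi\|^2+\|R\xi\|^2$ over two-sided sequences with $\xi_{-1}=y$. The Lagrange condition is $\Phi\xi=z^{-1}\lambda$. Hence $\xi_t=\Gamma_{t+1}\Gamma_0^{-1}y$, and the minimum is $y^T\Gamma_0^{-1}y$.

On the other hand, the function splits into $\|y\|^2$, a term in $(\xi_t)_{t\geqslant0}$ and a term in $(\xi_t)_{t\leqslant-2}$. The last two have minima $y^T\mathcal Xy$ and $y^T\mathcal X^\sharp y$, which proves the first identity. Differentiating (3.1) with respect to $y$ at the minimizer gives $\mathcal Xy=R_1^T(R_0\xi_0+R_1y)$, which proves the second. □

We will see that products with $\Gamma_0$ and $\Gamma_1$ are cheap. The difficulty is to solve systems with $\Gamma_0$. By (3.3), rough approximations of $\mathcal X$ and $\mathcal X^\sharp$ provide a preconditioner for them.

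## 4. Compression of displacement generators.

Let $Z$ be the block down-shift matrix with $T$ blocks of order $p$. For $U\in\mathbb R^{pT\times r}$, put

$$\mathcal T(U)=\sum_{j=0}^{T-1}Z^jUU^T(Z^j)^T.$$

This is the Toeplitz-like matrix with generator $U$ [11]; it solves $\mathcal T-Z\mathcal TZ^T=UU^T$. Throughout the section, $\Xi$ is an $r\times s$ matrix with independent entries $\pm1/\sqrt s$ of random sign, and $0<\delta,\gamma<1$.

**Theorem 4.1.** *Let $\mathcal T(U)$ be positive definite, with condition number at most $\chi$. If*

$$s\geqslant c\,\delta^{-2}p\log(2\chi)\log^3\frac{2pTrs}{\delta\gamma},$$

*then, with probability at least $1-\gamma$,*

$$(1-\delta)\mathcal T(U)\preceq\mathcal T(U\Xi)\preceq(1+\delta)\mathcal T(U).$$

*Proof.* Write $\mathcal T=\mathcal T(U)$, $K=\mathcal T^{-1/2}Z\mathcal T^{1/2}$ and $D=\mathcal T^{-1/2}U$. Then $I-KK^T=DD^T$, so that $\|K\|\leqslant1$.

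We first show that, for every complex $a$ with $|a|<1$,

$$(1-|a|^2)\,\|(I-aK)^{-1}D\|_F^2\leqslant\nu:=p(1+\log\chi). \tag{4.1}$$

Put $K_a=(I-aK)^{-1}(K-\bar aI)$, and define $Z_a$ in the same way. A direct computation gives

$$I-K_aK_a^H=(1-|a|^2)(I-aK)^{-1}(I-KK^T)(I-aK)^{-H}.$$

The left-hand side of (4.1) is therefore $\sum_j(1-\sigma_j(K_a)^2)$, where the singular values $\sigma_j$ are in decreasing order.

The same identity for $Z$ shows that $I-Z_aZ_a^H$ has rank $p$. Thus $Z_a$ differs from a unitary matrix $W$ by a matrix of rank at most $p$. It follows that $K_a$ differs from $W'=\mathcal T^{-1/2}W\mathcal T^{1/2}$ by a matrix of rank at most $p$. Since $|\det W'|=1$ and $\|W'\|^2\leqslant\chi$, interlacing gives

$$\prod_{j\leqslant pT-p}\sigma_j(K_a)^2\geqslant\prod_{j>p}\sigma_j(W')^2\geqslant\chi^{-p}.$$

We use $1-x\leqslant-\log x$ for these singular values of $K_a$, and bound each of the other $p$ terms by $1$. This proves (4.1).

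Next we show that

$$\Big\|\sum_{j<T}\phi_jK^jD\Big\|_F^2\leqslant\sigma\|\phi\|^2\quad\text{for all }\phi\in\mathbb R^T,\qquad \sigma:=4e\nu(1+\log_2T). \tag{4.2}$$

Arguments of this kind occur in the theory of admissible observation operators; compare [21]. Let $H$ be a real matrix with $\|H\|_F=1$, and let $g_j=\langle K^jD,H\rangle$ in the Frobenius inner product. Then

$$\sum_j(j+1)g_ja^j=\big\langle(I-aK)^{-1}D,\ (I-aK)^{-H}H\big\rangle.$$

Take the mean square over $|a|=\varrho$. By (4.1), Parseval's identity and $\|K\|\leqslant1$,

$$\sum_j(j+1)^2g_j^2\varrho^{2j}\leqslant\frac\nu{1-\varrho^2}\sum_j\varrho^{2j}\|(K^j)^TH\|_F^2\leqslant\frac\nu{(1-\varrho^2)^2}.$$

For $\varrho^2=1-1/(2J)$ this gives $\sum_{J\leqslant j+1<2J}g_j^2\leqslant4e\nu$. Adding over $J=1,2,4,\dots$ we obtain $\sum_{j<T}g_j^2\leqslant\sigma$, and (4.2) follows by duality.

Finally, let $d_i$ be the $i$th column of $D$, and let $B_i=[d_i,Kd_i,\dots,K^{T-1}d_i]$. We have $\sum_iB_iB_i^T=I$, while (4.2) says that $\sum_iB_i^TB_i\preceq\sigma I$. Moreover,

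$$\mathcal T^{-1/2}\mathcal T(U\Xi)\mathcal T^{-1/2}=\frac1s\sum_{l=1}^sY_lY_l^T,\qquad Y_l=\sum_i\epsilon_{il}B_i,$$

where $\epsilon_{il}$ are the signs in $\Xi$. Note that $\mathbb EY_lY_l^T=I$ and $\|Y_l\|^2\leqslant r$.

Let $t^2=2\sigma\log(8pTrs/(\delta\gamma))$. By part 1 of Lemma 2.3, the event $\|Y_l\|>t$ has probability at most $\delta\gamma/(4rs)$. Replace $Y_l$ by zero on this event. The sum then changes with probability at most $\gamma/4$, and the new mean of $Y_lY_l^T$ lies between $(1-\delta/4)I$ and $I$. Part 2 of Lemma 2.3, with $\delta/2$, gives the claim as soon as $s\geqslant16\,\delta^{-2}t^2\log(4pT/\gamma)$. This follows from the hypothesis on $s$. □

We need a version for semi-infinite matrices. For a stable $p\times r$ matrix $w$, let $L(w)$ be the operator of multiplication by $w$ on $H^2$, and put $\Sigma(w)=L(w)L(w)^T$. Then $\|\Sigma(w)\|=\|w\|_\infty^2$. The leading section of $\Sigma(w)$ with $T$ blocks is $\mathcal T(U)$, where $U$ stacks $w_0,\dots,w_{T-1}$.

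**Corollary 4.2.** *Let $w\in\mathcal R(d,\rho)$, and let $\Sigma(w)$ be invertible with condition number at most $\chi$. If*

$$s\geqslant c\,\delta^{-2}p\log(2\chi)\log^3\frac{2dprs\chi}{\rho\delta\gamma},$$

*then $(1-\delta)\Sigma(w)\preceq\Sigma(w\Xi)\preceq(1+\delta)\Sigma(w)$ with probability at least $1-\gamma$.*

*Proof.* Scale $w$ so that $\|w\|_\infty=1$; then $\Sigma(w)\succeq I/\chi$. Put

$$\theta=\frac\delta{100r\chi},\qquad t=\Big\lceil\frac e\theta\Big(\frac{8d}\rho\Big)^2\Big\rceil,\qquad \ell=\Big\lceil\frac{t(t+1)}\theta\Big\rceil.$$

By Lemma 2.1, the Taylor polynomial $\bar w$ of degree $t$ satisfies $\|w-\bar w\|_\infty\leqslant\theta$. Since $\|\Xi\|^2\leqslant r$, replacing $w$ by $\bar w$ changes $\Sigma(w)$ by at most $3\theta$ and $\Sigma(w\Xi)$ by at most $3r\theta$. Let $\Delta$ be either of the operators

$$\pm\big(\Sigma(\bar w\Xi)-\Sigma(\bar w)\big)-\tfrac\delta2\Sigma(\bar w).$$

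By Theorem 4.1, with probability at least $1-\gamma$ both have a negative semidefinite leading section of $T=t+\ell$ blocks.

The operator $\Delta$ has block bandwidth $t$ and norm at most $4r$, and $\Delta_{i+1,j+1}=\Delta_{ij}$ for $i,j\geqslant t$. Hence every principal submatrix on at most $\ell$ consecutive blocks also occurs in the leading section, and is negative semidefinite.

Cut the block indices into intervals of length $\ell$, the first of which may be shorter, and keep the corresponding block diagonal part of $\Delta$. Averaging over the $\ell$ positions of the cuts gives a negative semidefinite operator with blocks $(1-|i-j|/\ell)\Delta_{ij}$. Its distance from $\Delta$ is at most $4r\,t(t+1)/\ell\leqslant4r\theta$. Returning to $w$, we find

$$\pm\big(\Sigma(w\Xi)-\Sigma(w)\big)\preceq\tfrac\delta2\Sigma(w)+12r\theta I\preceq\delta\,\Sigma(w).\qquad\square$$

The number $T$ occurs only in the proof. The algorithm just multiplies $w$ by $\Xi$.

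## 5. Newton's method for spectral factorization.

Each elimination step requires a spectral factor of a small rational matrix of high degree. We compute it by the Newton iteration of G. T. Wilson [20], combined with continuation. As in [5], the key point is that all the iterates share the structure of the limit.

**Lemma 5.1.** *Let $\begin{bmatrix}w\\ f\end{bmatrix}\in\mathcal R(d,\rho)$ have size at most $s$. Let $\|f\|_\infty\leqslant\beta$ with $\beta\geqslant2$, and let $0<\delta<1$. In $d\,(s\log(d\beta/(\rho\delta)))^{O(1)}$ ops one can compute a stable $V$, with stable inverse, such that*

$$\|V^*V-I-f^*f\|_\infty\leqslant\delta,\qquad \begin{bmatrix}w\\ f\end{bmatrix}V^{-1}\in\mathcal R(d,\rho'),\qquad \rho'=\frac\rho{96d\beta}.$$

*Proof.* Let $(M,N)$ be the pair carrying $w$ and $f$, and let $\Psi_\lambda=I+\lambda f^*f$ for $0<\lambda\leqslant1$. Suppose that $V$ is carried by $(M,N)$, that $V^{-1}$ is stable, and that

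$$E=(V^{-1})^*\Psi_\lambda V^{-1}-I$$

satisfies $\|E\|_\infty\leqslant1/2$. Then $\frac23\Psi_\lambda\preceq V^*V\preceq2\Psi_\lambda$ on the unit circle, so $\|V\|_\infty\|V^{-1}\|_\infty\leqslant2\beta$. The Newton step is

$$F=[E]_+-E_0/2,\qquad V_{\rm new}=(I+F)V.$$

Since $E=F+F^*$ and $FV$ is stable,

$$FV=\big[(V^{-1})^*+\lambda(fV^{-1})^*f-V-F^*V\big]_+.$$

Every term on the right is carried by $(M,N)$, and hence so is $V_{\rm new}$. Part 2 of Lemma 2.1 gives $F=(FV)V^{-1}\in\mathcal R(d,\rho')$. Part 1 then gives $\|F\|_\infty\leqslant\Lambda\|E\|_\infty$, with $\Lambda=c\log(d\beta/\rho)\geqslant1$.

Put $\theta=1/(36\Lambda^2)$ and assume that $\|E\|_\infty\leqslant3\theta$. Then $\|F\|_\infty\leqslant1/12$, so $V_{\rm new}^{-1}$ is stable. From $V_{\rm new}^*V_{\rm new}=\Psi_\lambda+V^*F^*FV$ we get

$$\|E_{\rm new}\|_\infty=\|F(I+F)^{-1}\|_\infty^2\leqslant4\Lambda^2\|E\|_\infty^2\leqslant\|E\|_\infty/3\leqslant\theta.$$

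If $\lambda$ is now replaced by $\min\{1,(1+\theta)\lambda\}$, the error is at most $(1+\theta)^2-1\leqslant3\theta$, and the step can be repeated.

Start from $V=I$ and $\lambda=\theta/\beta^2$. After $O(\theta^{-1}\log(\beta/\theta))$ steps we reach $\lambda=1$. Another $O(\log(\beta/\delta))$ steps give $\|V^*V-\Psi_1\|_\infty=\|V^*EV\|_\infty\leqslant\delta$. Each iterate, reduced to lowest terms, has degree at most $d$, so a step costs $d(s\log2d)^{O(1)}$ ops. The membership in $\mathcal R(d,\rho')$ is part 2 of Lemma 2.1. □

## 6. Fast approximate elimination.

We now approximate the value matrix within a constant factor.

**Theorem 6.1.** *Given a banded pencil and $0<\gamma<1$, let $L=\log(nb\beta/\gamma)$. In $n(bL)^{O(1)}$ ops one can construct a program of length $n(bL)^{O(1)}$ that multiplies by a symmetric matrix $\widetilde{\mathcal X}$ such that, with probability at least $1-\gamma$,*

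$$e^{-1/10}\mathcal X\preceq\widetilde{\mathcal X}\preceq e^{1/10}\mathcal X.$$

*Proof.* Bisect $\{1,\dots,n\}$ recursively. Call the first and last indices of an interval $\mathcal I$ its *ends*; a singleton has one end. For $v\in H^2$ with one block for each end, define

$$J_{\mathcal I}(y,v)=\min\Big\{\sum_{i\in\mathcal I}\|\xi^{(i)}\|^2+\sum_{i,\,i+1\in\mathcal I}\|R^{(i)}\xi+R_1^{(i)}y\|^2:\ \xi=v\text{ at the ends}\Big\},$$

where $\xi^{(i)}$ is the $i$th block of $\xi$. Taking $\xi=0$ away from the ends for the upper bound, we see that

$$\|v\|^2\leqslant J_{\mathcal I}(0,v)\leqslant(1+\beta^2)\|v\|^2. \tag{6.1}$$

We approximate $J_{\mathcal I}$ by a function of the form

$$\widetilde J_{\mathcal I}(y,v)=q(y)+\min\{\|\phi\|^2:\ \phi\in H^2,\ v=\mu(y)+w\phi\}. \tag{6.2}$$

Here $w$ is a stable rational matrix, $\mu$ is a stable rational vector depending linearly on $y$, and $q$ is a quadratic form. If (6.2) is finite for all $v$, then $\Sigma(w)$ is invertible and the minimum equals $\langle v-\mu,\Sigma(w)^{-1}(v-\mu)\rangle$.

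The triple $(w,\mu,q)$ is computed by Algorithm 1, with

$$\delta=\frac1{40\lceil\log_2n\rceil},\qquad s=\lceil c\,bL^9\rceil.$$

In the algorithm, $\pi$ selects the ends of $\mathcal I$ among the ends of its two halves. The block row $R^{(i)}$ acts on the ends $i$ and $i+1$.

```
function (w, μ, q) = Eliminate(𝓘)
  if 𝓘 is a singleton, return (I_b, 0, 0);
  split 𝓘 into halves 𝓘', 𝓘''; let i be the last index of 𝓘';
  (w', μ', q') = Eliminate(𝓘');  (w'', μ'', q'') = Eliminate(𝓘'');
  w = diag(w', w'');  μ = [μ'; μ''];
  f = R^(i) w;  g = R^(i) μ + R_1^(i) y;
  compute V with ‖V*V − I − f*f‖_∞ ≤ δ by Lemma 5.1;
  h = [ (f V^(-1))* g ]_+ ;
  draw a new random matrix Ξ with s columns;
  return ( π w V^(-1) Ξ,  π(μ − w V^(-1) h),  q' + q'' + ‖g‖² − ‖h‖² );
end function
```

Algorithm 1: Elimination with compression of the generators

We prove by induction that the following properties hold at a node of height $j$, provided that no compression has failed:

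1. $e^{-4j\delta}J_{\mathcal I}\leqslant\widetilde J_{\mathcal I}\leqslant e^{4j\delta}J_{\mathcal I}$;
2. the returned $w$ has at most $s$ columns, and is carried by a pair of order at most $b(|\mathcal I|-1)$ with spectral radius at most $1/(1+\rho_j)$, where $\rho_j=(192nb\beta)^{-j}$.

Both are clear for singletons. At any other node, property 1 for the halves and (6.1) give $\|w\|_\infty^2\leqslant2$ for $w=\operatorname{diag}(w',w'')$. Hence $\|f\|_\infty\leqslant2\beta$. To carry $w$ and $f$ together, take the direct sum of the two pairs and add $b$ states that store $zR_1^{(i)}w$. This adds only zero eigenvalues, and the order is at most $b(|\mathcal I|-1)$. Lemma 5.1 then gives property 2, since constant factors do not affect it.

For property 1, observe that $J_{\mathcal I}$ is obtained by adding $J_{\mathcal I'}$, $J_{\mathcal I''}$ and the term of block row $i$, and minimizing over the ends that are discarded. By induction, it is within a factor $e^{\pm4(j-1)\delta}$ of

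$$q'+q''+\min\{\|\phi\|^2+\|f\phi+g\|^2:\ v=\pi(\mu+w\phi)\}. \tag{6.3}$$

Here $q',q''\geqslant0$, again by property 1. The definition of $h$ gives $\langle V\phi,h\rangle=\langle f\phi,g\rangle$ for $\phi\in H^2$, and so

$$\|V\phi+h\|^2+\|g\|^2-\|h\|^2=\|V\phi\|^2+2\langle f\phi,g\rangle+\|g\|^2.$$

The right-hand side differs from $\|\phi\|^2+\|f\phi+g\|^2$ by at most $\delta\|\phi\|^2$. Substituting it in (6.3) therefore changes the value by a factor within $e^{\pm2\delta}$.

The map $\phi\mapsto V\phi+h$ is a bijection of $H^2$. After this change of variable, the function has the form (6.2), with the returned $\mu$ and $q$ and with the matrix $\widehat w=\pi wV^{-1}$. It is within a factor $2$ of $J_{\mathcal I}$, so by (6.1) the condition number of $\Sigma(\widehat w)$ is at most $4(1+\beta^2)$.

The matrix $\widehat w$ has at most $2b$ rows and $2s$ columns, and $\log(1/\rho_j)=O(L^2)$. Our choice of $s$ thus satisfies Corollary 4.2 with failure probability $\gamma/n$, conditionally on the earlier random choices. Replacing $\widehat w$ by $\widehat w\Xi$ costs one more factor $e^{\pm2\delta}$, which proves property 1.

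There are $n-1$ compressions, so all of them succeed with probability at least $1-\gamma$. At the root, $\min_vJ_{\mathcal I}=y^T\mathcal Xy$ and $\min_v\widetilde J_{\mathcal I}=q(y)$. We define $\widetilde{\mathcal X}$ by $q(y)=y^T\widetilde{\mathcal X}y$, and the stated inequalities follow.

It remains to count operations. The matrices $w,f,V$ do not depend on $y$, and cost $|\mathcal I|(bL)^{O(1)}$ ops at the node $\mathcal I$. We store $\mu,g,h$ over denominators independent of $y$, without reduction to lowest terms. By (2.2), their degrees are bounded by numbers $d_{\mathcal I}$ with

$$d_{\mathcal I}\leqslant d_{\mathcal I'}+d_{\mathcal I''}+1+b|\mathcal I|,$$

so that $d_{\mathcal I}=O(b|\mathcal I|\log n)$. Summing over the tree, $q(y)$ is evaluated by a program of length $n(bL)^{O(1)}$. Its gradient is $2\widetilde{\mathcal X}y$, and Lemma 2.2 applies. After a failed compression, the construction may exceed this cost or divide by zero; in that case we stop it and return $\widetilde{\mathcal X}=0$. □

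## 7. Iterative refinement.

The matrices $\Gamma_0$ and $\Gamma_1$ can be applied accurately without any compression. We use the trapezoidal rule on a very fine grid, and sum it by Graeffe's root squaring, as in the inversion of Laurent polynomials [4].

**Lemma 7.1.** *Given a banded pencil and $0<\theta<1$, one can construct in $n(b\log(n\beta/\theta))^{O(1)}$ ops programs of the same length that multiply by matrices $\widehat\Gamma_0=\widehat\Gamma_0^T$ and $\widehat\Gamma_1$, with $\|\widehat\Gamma_j-\Gamma_j\|\leqslant\theta$.*

*Proof.* Let $\chi=1+\beta^2$, so that $I\preceq\Phi\preceq\chi I$ on the unit circle. The series $\Phi^{-1}=\chi^{-1}\sum_m(I-\Phi/\chi)^m$ shows that $\|\Gamma_j\|\leqslant(1-1/\chi)^{|j|}$. Hence

$$\widehat\Gamma_j=\frac1T\sum_{z^T=1}z^{-j}\Phi(z)^{-1}=\sum_{l\in\mathbb Z}\Gamma_{j+lT}$$

has the required accuracy for a power of two $T$ with $\log T=O(\log(\beta/\theta))$. By Lemma 2.2, it suffices to evaluate the bilinear form $x^T\widehat\Gamma_jy$.

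The matrix $\Phi$ is block tridiagonal. For an interval $\mathcal I$ of the bisection tree, let $\Phi_{\mathcal I}$ be the corresponding principal submatrix. Let $N_{\mathcal I}$ consist of the first and last block columns of the identity, together with the restrictions of $x$ and $y$ to $\mathcal I$. Then

$$\det\Phi_{\mathcal I}\qquad\text{and}\qquad(\det\Phi_{\mathcal I})\,N_{\mathcal I}^T\Phi_{\mathcal I}^{-1}N_{\mathcal I} \tag{7.1}$$

are Laurent polynomials of degree at most $b|\mathcal I|$.

Write $\Phi_{\mathcal I}=D+UKU^T$, where $D=\operatorname{diag}(\Phi_{\mathcal I'},\Phi_{\mathcal I''})$ and $U$ selects the two blocks next to the cut. On the unit circle, $D$ and $\Phi_{\mathcal I}$ are positive definite. With $S=I+U^TD^{-1}UK$, the Sherman–Morrison–Woodbury formula gives

$$\det\Phi_{\mathcal I}=\det D\,\det S,\qquad \Phi_{\mathcal I}^{-1}=D^{-1}-D^{-1}UKS^{-1}U^TD^{-1}.$$

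Thus (7.1) is obtained from the same data for the halves, by evaluation and interpolation at $O(b|\mathcal I|)$ roots of unity. No divisor depends on $x$ or $y$. At the root we get $z^{-j}x^T\Phi^{-1}y=u/v$, where $u,v$ are Laurent polynomials of degree at most $nb+1$ and $v$ does not depend on $x,y$.

Define $u_1,v_1$ by

$$2u_1(z^2)=u(z)v(-z)+u(-z)v(z),\qquad v_1(z^2)=v(z)v(-z).$$

They satisfy the same degree bound. The mean of $u/v$ over the $T$th roots of unity equals the mean of $u_1/v_1$ over the $(T/2)$th roots. After $\log_2T$ such steps, one evaluation at $z=1$ remains. □

We can now prove the main result.

**Theorem 7.2.** *Let $A,G,Q\in\mathbb R^{n\times n}$ be given by quasiseparable generators of order $k$, where $1\leqslant k\leqslant n$ and $G,Q\succeq0$. Assume that (1.1) has a stabilizing solution $X$, and that a number $\kappa$ satisfying (1.2) is given. Let $0<\varepsilon,\gamma<1$. In*

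$$n\Big(k\log\frac{n\kappa}{\varepsilon\gamma}\Big)^{O(1)}\ \text{ops}$$

*one can construct a program, whose length satisfies the same bound, that multiplies any vector by a matrix $\widehat X$. With probability at least $1-\gamma$, it holds that $\|\widehat X-X\|\leqslant\varepsilon$.*

*Proof.* By Lemma 3.1, it is enough to approximate $\mathcal X$ within $\varepsilon/2$. Apply Theorem 6.1, with $\gamma/2$, to the pencil and to its reversal, and put $K=I+\widetilde{\mathcal X}+\widetilde{\mathcal X}^\sharp$. By (3.3), with probability at least $1-\gamma$,

$$e^{-1/10}\Gamma_0^{-1}\preceq K\preceq e^{1/10}\Gamma_0^{-1}.$$

Let $\chi=1+\beta^2$, so that $I/\chi\preceq\Gamma_0\preceq I$. Take $\theta\leqslant1/(10\chi)$ in Lemma 7.1. The eigenvalues of $K\widehat\Gamma_0$ then lie in $[3/4,5/4]$. The iteration

$$Y_0=0,\qquad Y_{m+1}=Y_m+K(I-\widehat\Gamma_0Y_m)$$

satisfies

$$\widehat\Gamma_0^{-1}-Y_m=\widehat\Gamma_0^{-1/2}\big(I-\widehat\Gamma_0^{1/2}K\widehat\Gamma_0^{1/2}\big)^m\widehat\Gamma_0^{-1/2}.$$

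Therefore $\|Y_m-\Gamma_0^{-1}\|\leqslant2\chi4^{-m}+2\chi^2\theta$. By (3.3), the matrix $R_1^T(R_0\widehat\Gamma_1Y_m+R_1)$ is within $\varepsilon/2$ of $\mathcal X$ if $\theta=\varepsilon/(c\chi^3)$ and $m=O(\log(\chi/\varepsilon))$. Its product with a vector requires $O(m)$ products with $K$, $\widehat\Gamma_0$, $\widehat\Gamma_1$ and banded matrices. □

Applying the program to the $n$ coordinate vectors gives all the entries of $\widehat X$ in $n^2(k\log(n\kappa/(\varepsilon\gamma)))^{O(1)}$ ops. For fixed $k$, this matches the size of the output up to logarithmic factors.

## 8. Limits of rank structure.

In this section we use complex matrices, with conjugate transposes in (1.1). Replacing each entry by its real $2\times2$ representation gives a real equation. This preserves norms and doubles the size, the quasiseparable order and the trace of $X$. The statements refer to the real equations.

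We first show that Theorem 7.2 cannot be obtained by compressing the off-diagonal blocks of $X$.

**Proposition 8.1.** *For each $n=4m$ there is an equation (1.1) with $k=2$, $G=I$, $Q\succeq I$ and $\kappa=O(n^2)$, such that $\|X\|\leqslant2$ and all singular values of the upper right $n/2\times n/2$ block of $X$ are at least $1/4$.*

*Proof.* Let $(\nu_1,\dots,\nu_{2m})=(1,\dots,m,1,\dots,m)$, $A=\mathrm i\omega\operatorname{diag}(\nu_j)$ and $Q=I+\mathbf1\mathbf1^T$, where $\mathbf 1$ is the vector of ones. Put

$$X_0=\begin{bmatrix}2I&I\\ I&2I\end{bmatrix}^{1/2},\qquad (X_1)_{jl}=\frac1{\mathrm i\omega(\nu_j-\nu_l)}\quad\text{if }\nu_j\ne\nu_l,$$

with the other entries of $X_1$ equal to zero. Then $\|X_1\|\leqslant2m/\omega$, and $X'=X_0+X_1$ solves the equation with $Q'=Q+X'^2-X_0^2$ in place of $Q$. For large $\omega/m$, both $X'$ and $Q'$ are positive definite, so $X'$ is stabilizing.

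We have $(1-\theta)Q\preceq Q'\preceq(1+\theta)Q$ with $\theta=O(m/\omega)$. The stabilizing solution gives the minimal value of $\int_0^\infty(x^HQx+\|u\|^2)\,dt$ subject to $\dot x=Ax+u$. Hence $(1-\theta)X\preceq X'\preceq(1+\theta)X$. Since $\|X_0\|=\sqrt3$ and the off-diagonal block of $X_0$ is $\frac{\sqrt3-1}2I$, it suffices to take $\omega=cm$. Finally, $A_c^HX+XA_c=-Q-X^2\preceq-I$ gives $P\preceq X$. □

The two reductions use one construction. Given integers $\nu_j$, a real vector $g$ and $\omega>0$, define

$$A=\tfrac12I+\mathrm i\omega\operatorname{diag}(\nu_j),\qquad (W_\omega)_{jl}=\frac{g_jg_l}{1+\mathrm i\omega(\nu_j-\nu_l)}.$$

The Cauchy-like matrix $W_\omega$ satisfies $AW_\omega+W_\omega A^H=gg^T$. It is within $\|g\|^2/\omega$ of the matrix $W$ that has entries $g_jg_l$ where $\nu_j=\nu_l$, and zeros elsewhere.

Let $\Theta$ be real, symmetric and tridiagonal, with $Y=\Theta+W_\omega$ nonsingular, and set

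$$G=A\Theta+\Theta A^H+gg^T,\qquad Q=0. \tag{8.1}$$

Then $G=AY+YA^H$, so $X=Y^{-1}$ solves (1.1). It is stabilizing because $A_c=-YA^HY^{-1}$, and this formula also gives $\|P\|\leqslant\|Y\|^2\|Y^{-1}\|^2$. The real form of the equation has $k=4$.

**Theorem 8.2.** *Let $S$ be a real nonsingular matrix with $m$ nonzero entries, let $\chi\geqslant\max\{2,\|S\|,\|S^{-1}\|\}$, and let $0<\varepsilon<1$. In $O(m)$ ops one can construct an equation (1.1) with $n\leqslant4m$, $k=4$, $Q=0$, $G$ symmetric but possibly indefinite, and $\kappa=(m\chi/\varepsilon)^{O(1)}$, such that a specified principal submatrix of its stabilizing solution is within $\varepsilon$ of $(S^TS)^{-1}$.*

*Proof.* Introduce one index for each nonzero entry $s_{ij}$, listed column by column. Give this index the label $\nu=i$ and the weight $g=s_{ij}$. Let $\Pi$ copy the $j$th entry of a vector to all the indices of column $j$. Then $\Pi^TW\Pi=S^TS$ and $\|W\|\leqslant\chi^2$.

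Let $K$ take the differences of consecutive entries within each column. Its kernel is the range of $\Pi$, and partial sums give a right inverse of norm at most $m$. Consider

$$Y_0=\begin{bmatrix}W&K^T\\ K&0\end{bmatrix}.$$

To solve $Wv+K^T\lambda=r_1$ and $Kv=r_2$, choose $v_0$ with $Kv_0=r_2$ and $\|v_0\|\leqslant m\|r_2\|$. Then

$$v=v_0+\Pi(S^TS)^{-1}\Pi^T(r_1-Wv_0),\qquad\|\lambda\|\leqslant m\|r_1-Wv\|.$$

Thus $\|Y_0^{-1}\|\leqslant(m\chi)^{O(1)}$, and the leading block of $Y_0^{-1}$ is $\Pi(S^TS)^{-1}\Pi^T$. This block has $(S^TS)^{-1}$ as a principal submatrix.

Give each multiplier the label $0$ and the weight $0$, and place it between the two indices that it links. In this ordering $Y_0=\Theta+W$ with $\Theta$ tridiagonal. For $\omega=(m\chi)^c/\varepsilon$, the matrix $Y=\Theta+W_\omega$ satisfies $\|Y^{-1}-Y_0^{-1}\|\leqslant\varepsilon$, and (8.1) is the required equation. □

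Since $S^{-1}=(S^TS)^{-1}S^T$, an extension of Theorem 7.2 to indefinite $G$ would solve every sparse linear system in $m(\log(m\chi/\varepsilon))^{O(1)}$ ops. We know of no such algorithm.

The *directed cycle hypothesis* (the $k$-cycle hypothesis of [2]) says that for each $\alpha>0$ there is an $\ell$ such that cycles of length $\ell$ in directed graphs with $m$ edges cannot be detected in time $O(m^{2-\alpha})$.

**Theorem 8.3.** *Let $0<\alpha<1$. Suppose that, for each fixed $a$, the trace of $X$ can be computed within $n^{-a}$ in $O(n^{2-\alpha})$ ops for all equations (1.1) with $k=4$, $G,Q\succeq0$ and $\kappa\leqslant n^a$. Then, for each fixed $\ell\geqslant3$, a randomized algorithm detects directed cycles of length $\ell$ in $O(m^{2-\alpha})$ ops.*

*Proof.* In this proof, constants may depend on $\ell$. As in color-coding [1], assign the vertices at random to classes $V_1,\dots,V_\ell$. Keep only the sets $E_j$ of edges from $V_j$ to $V_{j+1}$, with indices modulo $\ell$. A given cycle of length $\ell$ survives with probability bounded away from zero. It therefore suffices to compute the number $N$ of cycles with one edge in each $E_j$.

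Number the vertices that are not isolated from $1$ to at most $2m$. Give each remaining edge two consecutive indices, labeled by its endpoints, and pad to size $2m$ with indices labeled $0$. Form $W$ and $W_\omega$ with $g=\mathbf1$. Let $K_j$ exchange the two indices of each edge in $E_j$ and vanish elsewhere.

Apply (8.1) with $\Theta=I+\sum_jt_jK_j$, and with $\sqrt{t_0}\,\mathbf1$ in place of $g$. If $0\leqslant t_0,\dots,t_\ell\leqslant1/(2+4m\omega)$, then $G\succeq0$ and $Y\succeq I/2$. The complex solution has trace

$$\varphi(t)=\operatorname{tr}\Big(I+t_0W_\omega+\sum_jt_jK_j\Big)^{-1}.$$

Consider the Taylor coefficient of $t_0^\ell t_1\cdots t_\ell$, at first with $W$ in place of $W_\omega$. Since $K_iK_j=0$ for $i\ne j$, only alternating products contribute, and the coefficient is

$$2\sum_\pi\operatorname{tr}\big(WK_{\pi(1)}\cdots WK_{\pi(\ell)}\big),$$

where $\pi$ runs over all permutations. The sum counts the closed walks in the underlying undirected graph that use exactly one edge of each $E_j$. Such a walk goes once around the classes, so the coefficient equals $4\ell N$. For a suitable $\omega=m^{O(1)}$, replacing $W$ by $W_\omega$ changes it by less than $1$.

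Now take the divided difference of $\varphi$ at the origin with step $h$, of order $\ell$ in $t_0$ and order one in each other variable. It uses $(\ell+1)2^\ell$ values of $\varphi$. Since $\|W_\omega\|\leqslant2m$, it approximates the coefficient within $h\,m^{O(1)}$, and it amplifies errors in the values by $O(h^{-2\ell})$. An inverse polynomial step and inverse polynomial accuracy therefore determine $N$. Each value is half the trace of the solution of a real equation with $n=4m$ and $\kappa=m^{O(1)}$. □

If the hypothesis holds for randomized algorithms in our model of computation, the exponent $2$ provided by Theorem 7.2 is thus optimal even for the single number $\operatorname{tr}X$.

## 9. Generalizations and future work.

The assumption $Q\succeq0$ can be replaced by the knowledge of a symmetric matrix $X_1$, quasiseparable of order $O(k)$, at which the left-hand side of (1.1) is positive semidefinite. Indeed, $X-X_1$ then solves an equation of the form (1.1), with coefficients of order $O(k)$ and with this residual as its constant term. For the transport equation of [5] with $\alpha=0$ and $c<1$, in the notation of that paper, this applies to $-X$ with $X_1=-\operatorname{diag}(1/q_i)$. The residual is $2\operatorname{diag}(d_i/q_i)-4ee^T$, which is positive semidefinite because $2\sum_iq_i/d_i=c$. Nonsymmetric equations are not covered by our theorem.

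The algorithm establishes a complexity bound, and we have not implemented it. The exponents of $k$ and of the logarithms have not been optimized. Moreover, fast polynomial arithmetic and exact cancellation of common factors are not reliable in floating point. The main open question is whether a representation of the rational functions by local expansions gives nearly linear bit complexity. A second question is whether the compression in Theorem 4.1 can be made deterministic at the same cost.
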